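\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bOne}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
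\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TO}{\mathrm{TO}}

\title{The Least Turnover Needed for Dynamic Estimation of the High-Dimensional Minimum-Variance Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic shrinkage estimators of the global minimum variance (GMV) portfolio are valued for their low turnover. We determine how low the turnover of an accurate strategy can be. The return vectors of $p$ assets are independent and identically distributed, and the portfolio is revised $T$ times, each time after $n$ new observations. First $p/n\to c\in(0,1)$, and then $T$ grows. The covariance matrix is arbitrary, except that the GMV portfolio lies within $\ell_1$-distance $D$ of the initial portfolio. At every date $i$ the relative loss must be at most $A$ times a benchmark that is equivalent to $c/i$. For normal returns and fixed $A>1$, the least worst-case total turnover has exact order $D\sqrt{\log T}$. If $A$ grows with $T$, up to $\sqrt T$, the order is $D\min\{\sqrt{\log T},\log T/\log A\}$. If the GMV portfolio lies within Euclidean distance $D/\sqrt p$ and $A>1$ is fixed, the least turnover is asymptotic to $D\sqrt{\log T/\log\log T}$. In comparison, the non-overlapping estimator of Bodnar, Parolya and Thors\'en trades at least of order $D\log T$ in a simple market, and its worst-case turnover is unbounded in both classes. The upper bounds also hold for non-normal innovations with a density and $4+\varepsilon$ moments. They come from a minimax argument and do not give an efficient algorithm.
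\end{abstract}

\noindent\textbf{\textit{Keywords}:} Minimum variance portfolio; turnover; minimax lower bound; high-dimensional asymptotics; parameter uncertainty; dynamic decision making

\noindent\textbf{JEL classification:} G11, C13, C44, C58

\section{Introduction}\label{sec:intro}

Let $\bSigma$ be the positive definite covariance matrix of the returns on $p$ assets, and call $\bw\in\mathbb R^p$ a portfolio if $\bOne^\top\bw=1$. The global minimum variance (GMV) portfolio and its variance are
\begin{equation}
\bw_{GMV}=\frac{\bSigma^{-1}\bOne}{\bOne^\top\bSigma^{-1}\bOne},
\qquad V=\frac{1}{\bOne^\top\bSigma^{-1}\bOne}.
\end{equation}
Any other portfolio is judged by its relative loss
\begin{equation}\label{loss}
r(\bw)=\frac{\bw^\top\bSigma\bw}{V}-1=\frac{(\bw-\bw_{GMV})^\top\bSigma(\bw-\bw_{GMV})}{V}.
\end{equation}
If $\bSigma$ is replaced by the sample covariance matrix of $n$ observations and $p/n\to c\in(0,1)$, the loss tends to $c/(1-c)$. Shrinkage methods that reduce it are developed by \citet{fm10}, \citet{lw17}, \citet{bps18} and \citet{bpt24}, among others.

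\citet{bpt21} consider an investor who starts from a portfolio $\bb$ and revises it at dates $i=1,\dots,T$. Their non-overlapping strategy combines the sample GMV portfolio $\hat\bw_{S;i}$ of the latest sample with the current holding:
\begin{equation}\label{BF}
\hat\bw_{BF;i}=\hat\psi_i\hat\bw_{S;i}+(1-\hat\psi_i)\hat\bw_{BF;i-1},\qquad \hat\bw_{BF;0}=\bb .
\end{equation}
The intensities $\hat\psi_i$ are estimated from the first sample. For samples of equal size and $r(\bb)\to r_0\in(0,\infty)$, solving the recursion in their Theorem 2.1 gives the limiting intensities and losses
\begin{equation}\label{BFlimit}
\psi_i=\Big(i+\frac{c}{(1-c)r_0}\Big)^{-1},\qquad r_i=\frac{c}{1-c}\,\psi_i .
\end{equation}
A main motivation for \eqref{BF} is that trading is expensive. In their empirical study it has the smallest turnover of all the data-driven strategies. The authors point out that this is a by-product, since turnover is not part of their objective.

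We ask how far this feature can be improved. An investor who knew $\bSigma$ would trade once, with turnover $\|\bw_{GMV}-\bb\|_1$. Suppose that this is at most $D$. We show that an investor who has to learn $\bSigma$ from normal returns, and who keeps the loss of order $1/i$ at all dates, must in the worst case trade of order $D\sqrt{\log T}$. We also show that this amount suffices, with no dependence on the dimension or on the spectrum of $\bSigma$. At late dates the loss can at the same time be made smaller than $r_i$. For diversified GMV portfolios the least turnover is slightly smaller, and we find its exact asymptotic value. Throughout, $p$ tends to infinity before $T$ does.

Methods that stabilize estimated portfolios or account for trading costs are proposed by \citet{kourtis15}, \citet{hv19} and \citet{lw25}, and \citet{fzy12} analyse gross-exposure constraints. We know of no earlier matching bounds on the turnover of all accurate strategies in the present model. Solving a gross-exposure constrained problem at geometrically spaced dates gives turnover of order $D\log T$.

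The closest mathematical work concerns movement in optimization. \citet{gbr21} show that the worst-case Euclidean path length of gradient flow on a high-dimensional quadratic grows like the square root of the logarithm of the condition number. In nested convex body chasing, a player must stay in a decreasing sequence of convex sets while moving little; see \citet{bklls20}, \citet{sc26} and the recent preprint arXiv:2612.21049. In $\ell_1^p$ the competitive ratio is at least of order $\sqrt p$ \citep[Lemma 5.4]{bklls20}. A standard Euclidean argument does transfer to our problem. Projecting successively on nested confidence sets at dates $1,2,4,\dots$ gives, by the Pythagorean inequality, turnover at most $\sqrt{p(1+\log_2T)}\,\|\bw_{GMV}-\bb\|_2$. On an $\ell_1$-ball this bound loses a factor of order $\sqrt p$, and we show that it is not optimal on a Euclidean ball either.

Our upper bounds use a statistical effect that confidence ellipsoids do not capture. A portfolio with bounded gross exposure has few large weights, so these weights carry little information. Trades caused by learning them can therefore be postponed for a long time at little cost in variance. Small weights cannot wait, but their estimates move less. For weights of size $e^hD/p$, the trading can be grouped into about $(\log T)/h$ rounds, and $J$ rounds cost about $\sqrt{Jh}$ per unit of exposure. The parameter $h$ cancels, which leaves $\sqrt{\log T}$.

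Section \ref{sec:main} states the model and the results. Section \ref{sec:bpt} treats the strategy \eqref{BF}, Section \ref{sec:l1} bounded gross exposure, and Section \ref{sec:l2} diversified portfolios. Section \ref{sec:summary} concludes, and all proofs are in the appendix.

\section{Turnover of dynamic GMV strategies}\label{sec:main}

We use the model of \citet{bpt21} with equal sample sizes. The returns are
\begin{equation}\label{model}
\by_t=\bmu+\bSigma^{1/2}\bx_t,\qquad t=1,2,\dots,
\end{equation}
where all entries of the $\bx_t$ are independent with a common law $F$. This law has mean zero, variance one and a finite moment of order $4+\varepsilon$. We also assume that it has a Lebesgue density. The triple $(\bmu,\bSigma,F)$ is called a market. Unless stated otherwise, limits are taken as $p\to\infty$ and $p/n\to c\in(0,1)$, with $F$ and $T\ge2$ fixed.

A strategy specifies, for each $p$, portfolios $\bw_1,\dots,\bw_T$, where $\bw_i$ is any measurable function of $\by_1,\dots,\by_{in}$. Its total turnover is
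\begin{equation}
\TO=\sum_{i=1}^T\|\bw_i-\bw_{i-1}\|_1,\qquad \bw_0=\bb .
\end{equation}
This is the measure of \citet{bpt21} without the division by $T$. Like theirs, it ignores the drift of weights between revisions. For $D>0$ define two sets of portfolios,
\[
\cK_1=\{\bw:\bOne^\top\bw=1,\ \|\bw-\bb\|_1\le D\},\qquad
\cK_2=\{\bw:\bOne^\top\bw=1,\ \|\bw-\bb\|_2\le D/\sqrt p\}.
\]
Then $\cK_2\subset\cK_1$. Both $\bb$ and $D$ may depend on $p$. For example, if $\bb$ is long-only and $D=2$, then $\cK_1$ contains every long-only portfolio.

Losses are compared with the benchmark
\begin{equation}
\rho_i=\frac{c}{(\sqrt i-\sqrt c)^2}.
\end{equation}
As $i$ grows, $\rho_i$ is equivalent to $c/(i-c)$, the limiting loss of the sample GMV portfolio computed from all available data. A strategy is \emph{$A$-accurate} on $\cK\in\{\cK_1,\cK_2\}$ if
\begin{equation}\label{accurate}
\sup\,\mathbb P\big(r(\bw_i)>A\rho_i\text{ for some }i\le T\big)\to0,
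\end{equation}
where the supremum runs over all $(\bmu,\bSigma)$ with $\bw_{GMV}\in\cK$. Its \emph{turnover ratio} is $\limsup_{p}\sup\E(\TO)/D$, with the same supremum. For normal $F$, let $\cT_j(T,A)$ be the infimum of the turnover ratios of all $A$-accurate strategies on $\cK_j$.

\subsection{Turnover of dynamic shrinkage}\label{sec:bpt}

The first result gives the point of comparison.

\begin{theorem}\label{th1}
Let $F$ be normal. There is a sequence of markets with $\bw_{GMV}\in\cK_2$ and $r(\bb)\to1$ in which the strategy \eqref{BF} satisfies
\[
\liminf_{p\to\infty}\frac{\E(\TO)}{D}\ge\sqrt{\frac{2c}{\pi(1-c)}}\;\sum_{i=2}^T\frac{1}{i+c/(1-c)} .
\]
There is another such sequence in which $\E(\TO)/D\to\infty$.
\end{theorem}

The first bound is of order $\log T$. The second sequence contains two almost identical assets, between which \eqref{BF} trades heavily.

\subsection{GMV portfolios with bounded gross exposure}\label{sec:l1}

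The next theorem removes both effects.

\begin{theorem}\label{th2}
For every $A>1$ and $\kappa\ge3$ there is a constant $C(A,\kappa)$ with the following property. For every $T\ge2$ there is a strategy which, for each $F$ in \eqref{model} with fourth moment at most $\kappa$, is $A$-accurate on $\cK_1$ and has turnover ratio at most
\[
C(A,\kappa)\sqrt{\log T}.
\]
The strategy uses $D$ and $T$ but not $F$. The limits in $p$ are uniform in $\bb$ and $D$.
\end{theorem}

This order cannot be lowered. The following theorem also describes what is saved by accepting a larger loss.

\begin{theorem}\label{th3}
Let $F$ be normal.
\begin{enumerate}
\item[(a)] For every $A_0>1$ there are $C$ and $T_0$, depending only on $A_0$ and $c$, such that for $T\ge T_0$ and $A_0\le A\le\sqrt T$,
\[
\frac14\min\Big\{\sqrt{\log T},\frac{\log T}{\log A}\Big\}\le\cT_1(T,A)\le C\min\Big\{\sqrt{\log T},\frac{\log T}{\log A}\Big\}.
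\]
\item[(b)] For fixed $A>1$, $\ \liminf_{T\to\infty}\cT_1(T,A)/\sqrt{\log T}\ge 3/(2\sqrt{\log4})>1.27$.
\item[(c)] If $T\to\infty$ with $\log A/\sqrt{\log T}\to\infty$ and $\log A/\log T\to0$, then $\cT_1(T,A)\sim2\log T/\log A$.
\end{enumerate}
\end{theorem}

Thus even a loss that is $\exp(\sqrt{\log T})$ times the benchmark leaves the order of the turnover unchanged. Knowledge of $D$ can be dropped, at the price of a constant factor in the loss and a bound in probability.

\begin{corollary}\label{cor}
Let $\delta\in(0,1)$, $\kappa\ge3$ and $T\ge2$. There is a strategy, not using $D$, such that for each $F$ as in Theorem \ref{th2},
\[
r(\bw_i)\le \frac{C_c}{i}\ \text{ for all }i\le T
\qquad\text{and}\qquad
\TO\le\frac{C_\kappa}{\delta}\,\|\bw_{GMV}-\bb\|_1\sqrt{\log T}
\]
with probability at least $1-\delta-o(1)$, uniformly over all $(\bmu,\bSigma)$ with $\bw_{GMV}\ne\bb$. The constants depend only on their subscripts.
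\end{corollary}

\begin{remark}
Take $1<A<1/(1-c)$ and fix $r_0>0$. By \eqref{BFlimit}, $A\rho_i<r_i$ from some date onwards, and this date does not depend on $T$. From then on the strategy of Theorem \ref{th2} has a smaller loss than \eqref{BF}. We make no such claim for the early dates.
\end{remark}

\begin{remark}
The proofs of the lower bounds use \eqref{accurate} only in markets where $r(\bb)$ is bounded in $p$, as assumed by \citet{bpt21}. Since $r_i\le\rho_i/(1-c)$, they apply to every strategy that matches the loss guarantee of \eqref{BF}. The markets for Theorem \ref{th3} are factor models with nested sectors. The data reveal the optimal holding one level of the hierarchy at a time, and the investor must commit at each level before seeing the next.
\end{remark}

\subsection{Diversified GMV portfolios}\label{sec:l2}

In $\cK_2$ the typical deviation of a weight from $\bb$ is at most of order $D/p$. Here the least turnover can be found exactly.

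\begin{theorem}\label{th4}
Let $F$ be normal and let $A>1$ be fixed. Then
\[
\cT_2(T,A)\sim\sqrt{\frac{\log T}{\log\log T}}\qquad\text{as }T\to\infty .
\]
For each $\kappa\ge3$, the upper bound is attained by strategies that are $A$-accurate on $\cK_2$, and satisfy the same bound on the turnover ratio, for every $F$ in \eqref{model} with fourth moment at most $\kappa$.
\end{theorem}

The leading term depends on neither $A$ nor $c$. Together with Theorem \ref{th3}, this shows that concentration of the GMV weights raises the least turnover by a factor of order $\sqrt{\log\log T}$ and no more.

\section{Summary}\label{sec:summary}

In a stationary high-dimensional market with normal returns, learning the GMV portfolio with a loss of order $1/i$ requires worst-case turnover of order $D\sqrt{\log T}$, where $D$ bounds the trade of a fully informed investor. This order is attainable, also for non-normal innovations with a density and $4+\varepsilon$ moments. For diversified GMV portfolios the exact asymptotic value is $D\sqrt{\log T/\log\log T}$. Non-overlapping dynamic shrinkage can trade at least of order $D\log T$, and its turnover has no bound that is uniform in the covariance matrix. At horizons of practical length, this uniformity is the more important difference.

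Two questions remain open. For $\cK_1$ and fixed $A$ we have determined the order but not the constant. Also, the strategies of Theorems \ref{th2} and \ref{th4} are obtained from a minimax theorem, so we report no simulations, and we do not know whether a polynomial-time strategy attains the same bounds.

\section{Appendix: Proofs}

Six lemmas precede the proofs of the theorems. Write $\bw^*=\bw_{GMV}$ and let $\cK$ be $\cK_1$ or $\cK_2$. Let $\bS_i$ be the sample covariance matrix of $\by_1,\dots,\by_{in}$, and put
\[
\hat V_i=(\bOne^\top\bS_i^{-1}\bOne)^{-1},\qquad \hat\bw_i=\hat V_i\bS_i^{-1}\bOne,\qquad
\tilde\bw_i=\operatorname*{arg\,min}_{\bw\in\cK}\bw^\top\bS_i\bw .
\]

\begin{lemma}\label{lem1}
Fix $F$, $i$ and $\delta>0$. With probability tending to one, uniformly in $\bmu,\bSigma,\bb,D$:
\begin{enumerate}
\item[(a)] the spectrum of $\bSigma^{-1/2}\bS_i\bSigma^{-1/2}$ lies in $[(1-\sqrt{c/i})^2-\delta,(1+\sqrt{c/i})^2+\delta]$;
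\item[(b)] $|(\hat\bw_i-\bw^*)^\top\bS_i(\hat\bw_i-\bw^*)/V-c/i|\le\delta$;
\item[(c)] $r(\tilde\bw_i)\le(1+\delta)\rho_i$, provided that $\bw^*\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the theorem of \citet{by93}, extended to the centred matrix by \citet{xz10}. The quadratic form in (b) equals $\bw^{*\top}\bS_i\bw^*-\hat V_i$. Chebyshev's inequality gives $\bw^{*\top}\bS_i\bw^*/V\to1$. Lemma 6.1 of \citet{bpt21} gives $V/\hat V_i\to(1-c/i)^{-1}$ along every sequence of covariance matrices, hence uniformly in probability. Finally, $\tilde\bw_i$ is the projection of $\hat\bw_i$ on $\cK$ in the norm defined by $\bS_i$. In that norm it is no farther from $\bw^*$ than $\hat\bw_i$ is, so (c) follows from (a) and (b).
\end{proof}

The next three lemmas share the following setting. Fix $A>1$, $\kappa\ge3$ and $\eta\in(0,1/5]$ with $(1+\eta)^{11}\le A$. Let $\gamma\in(0,\eta/8]$; it will depend on $T$ but not on $p$. Constants $C$ depend only on $\eta$ and $\kappa$. Terms $o(1)$ and $O(\cdot)$ in $p$ may depend on $T$, $\gamma$ and $c$, but are uniform in $\bb$, $D$ and the prior below. Define
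\[
L=\Big\lceil\frac{\log T}{\log(1+\eta)}\Big\rceil,\quad i_0=\Big\lceil\frac{25}{\gamma^2}\Big\rceil,\quad
i_k=\lceil i_0(1+\eta)^k\rceil,\quad \sigma_k^2=\frac{c\,(1+\eta)^{3-k}}{i_0},
\]
and $\cJ_k=\{ni_k,\dots,ni_{k+1}-1\}$. For large $p$,
\begin{equation}\label{window}
|\cJ_k|\,\sigma_k^2\ge \eta cn/2\ge\eta p/3 .
\end{equation}
We work with the horizon $T'=i_{L+2}-1\ge T$ and stop the resulting strategy at date $T$.

Put $\bS=\bS_{i_0}$, $\hat V=\hat V_{i_0}$, $\langle\bu,\bv\rangle=\bu^\top\bS\bv/\hat V$ and $\|\bv\|^2=\langle\bv,\bv\rangle$. Let $G$ be the event
\[
(1-\gamma)\bS\preceq\bSigma\preceq(1+\gamma)\bS
\qquad\text{and}\qquad r(\tilde\bw_i)\le(1+\eta)\rho_i\ \text{ for all }i\le T'.
\]
On $G$ we have $|V/\hat V-1|\le\gamma$, so $r(\bw)$ and $\|\bw-\bw^*\|^2$ agree within a factor $1+\eta$. Since $\rho_i\le(1+\eta)c/i$ for $i\ge i_0$,
\begin{equation}\label{ball}
\|\tilde\bw_{i_k}-\bw^*\|\le\sigma_k\qquad\text{on }G,\quad k=0,\dots,L .
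\end{equation}

Let $\Theta$ be the set of markets $\theta$ with $\bw^*\in\cK$, fourth moment of $F$ at most $\kappa$, and $\mathbb P_\theta(G)\ge1/2$. Take a finitely supported prior on $\Theta$. Let $P$ be the joint law of $(\theta,\by_1,\by_2,\dots)$ and let $Q=P(\,\cdot\mid G)$. In the upper-bound constructions, $\E$ and the entropy $H$ refer to $Q$. With $\cF_t=\sigma(\by_1,\dots,\by_t)$, put
\[
\bm_t=\E(\bw^*\mid\cF_t),\qquad \bm_t^Z=\E(\bw^*\mid\cF_t,Z).
\]
Conditional expectations of $\cK$-valued vectors are chosen to be $\cK$-valued everywhere. Finally, draw times $s_k$ uniformly from $\cJ_k$, $k=0,\dots,L$, independently of everything else. All constructions are made for fixed values of these times, and unconditional expectations and probabilities include the average over them.

The first of the three lemmas says that side information with little entropy rarely moves the posterior mean far in the norm of the loss. It is modelled on the Gaussian information--estimation identity of \citet{gsv05}.

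\begin{lemma}\label{lem2}
Let $Z$ be a finitely valued function of $(\theta,\by_1,\dots,\by_s)$. There are random variables $h_t\ge0$ with $\sum_{t\ge s}\E h_t^2\le6H(Z)+9$ such that, $Q$-almost surely,
\begin{equation}\label{key}
\|\bm_t^Z-\bm_t\|\le4\sqrt\kappa\,h_t+4\gamma\sigma_k\qquad\text{for }k\le L,\ t\ge\max\{s,ni_k\}.
\end{equation}
If $Z$ is a function of $\theta$ alone, put $\bu^Z_{k,l}=\E(\bm^Z_{s_k}-\bm_{s_k}\mid\cF_{s_l})$ for $k\le l\le L$. Then, for $\delta\ge8\gamma$ and any family of pairs $(k,l)$ with distinct values of $k$,
\begin{equation}\label{rare}
\sum_{(k,l)}Q\big(\|\bu^Z_{k,l}\|>\delta\sigma_k\big)\le C\,\frac{H(Z)+1}{\delta^2p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R_\theta$ be the law of two independent return vectors in market $\theta$. Put $R_t=\E(R_\theta\mid\cF_t)$ and $R_t^Z=\E(R_\theta\mid\cF_t,Z)$. Define $h_t=h(R_t^Z,R_t)$, where $h^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$. Recall that $h^2$ is jointly convex and at most the Kullback--Leibler divergence $\mathrm{KL}$.

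Let $Q_t$, $Q_t^Z$ and $Q_t^\theta$ be the $Q$-laws of $(\by_{t+1},\by_{t+2})$ given $\cF_t$, $(\cF_t,Z)$ and $(\cF_t,\theta)$, respectively. The chain rule, applied separately to even and odd $t$, gives
\[
\sum_{t\ge s}\E\,\mathrm{KL}(Q_t^Z\|Q_t)\le2H(Z),\qquad
\sum_{t\ge s}\E\,\mathrm{KL}(Q_t^\theta\|R_\theta)\le2\,\mathrm{KL}(Q\|P)\le2\log2 .
\]
By convexity, both $\E h^2(Q_t,R_t)$ and $\E h^2(Q_t^Z,R_t^Z)$ are at most $\E\,\mathrm{KL}(Q_t^\theta\|R_\theta)$. The triangle inequality yields $\sum\E h_t^2\le3(2H(Z)+4\log2)$.

Next fix $\by_1,\dots,\by_t$ and $Z$, and put $\bu=\bm_t^Z-\bm_t$. Consider the test function
\[
\varphi(\by,\by')=(\bu^\top\bz)(\bm_t^\top\bz)/\hat V,\qquad \bz=(\by-\by')/\sqrt2 .
\]
Every market with positive $Q$-probability given $\cF_t$ satisfies the matrix inequalities in $G$. By \eqref{ball} it also satisfies $\|\bm_t-\bw^*\|\le2\sigma_k$. Since $\bu^\top\bSigma\bw^*=V\bu^\top\bOne=0$, we have $R_\theta\varphi=\bu^\top\bSigma(\bm_t-\bw^*)/\hat V$. Hence
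\[
|R_\theta\varphi-\langle\bu,\bm_t-\bw^*\rangle|\le2\gamma\sigma_k\|\bu\|.
\]
The inner product averages to $0$ given $\cF_t$, and to $-\|\bu\|^2$ given $(\cF_t,Z)$. Every linear form in $\bz$ has kurtosis at most $\kappa$, so
\[
R_\theta\varphi^2\le\kappa\,\frac{\bu^\top\bSigma\bu}{\hat V}\,\frac{\bm_t^\top\bSigma\bm_t}{\hat V}
\le\kappa(1+\gamma)^2(1+4\sigma_k^2)\|\bu\|^2\le4\kappa\|\bu\|^2 .
\]
The Cauchy--Schwarz inequality gives $|R\varphi-R'\varphi|\le h(R,R')\sqrt{2R\varphi^2+2R'\varphi^2}$. Therefore $\|\bu\|^2\le4\sqrt\kappa\,h_t\|\bu\|+4\gamma\sigma_k\|\bu\|$, which is \eqref{key}.

The norm $\|\cdot\|$ is $\cF_{s_l}$-measurable. By Jensen's inequality and \eqref{key}, the event in \eqref{rare} implies $8\sqrt\kappa\,\E(h_{s_k}\mid\cF_{s_l})>\delta\sigma_k$. Its probability is thus at most $64\kappa\sum_{t\in\cJ_k}\E h_t^2/(\delta^2\sigma_k^2|\cJ_k|)$. The sets $\cJ_k$ are disjoint, so \eqref{window} completes the proof.
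\end{proof}

\begin{lemma}\label{lem3}
For $k\le L$, $\ Q\big(\|\bm_{s_k}-\bw^*\|>(1+\eta)\sigma_k\big)=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Fix $s\in\cJ_k$ and let $Z$ be the indicator of $\|\bm_s-\bw^*\|>(1+\eta)\sigma_k$. For $t\ge s$, \eqref{ball} gives $\E(\|\bw^*-\bm_t^Z\|^2\mid\cF_t,Z)\le\sigma_k^2$. On $\{Z=1\}$ the bias--variance decomposition therefore yields
\[
\|\bm_s-\bm_t^Z\|^2\ge\big((1+\eta)^2-1\big)\sigma_k^2\ge9\eta^2\sigma_k^2 .
\]
By \eqref{key}, one of $\|\bm_t-\bm_s\|$ and $4\sqrt\kappa\,h_t$ is then at least $\eta\sigma_k$. Hence
\[
\eta^2\sigma_k^2\,Q(Z=1)\le\E\|\bm_t-\bm_s\|^2+16\kappa\,\E h_t^2 .
\]
Average over $t=s+1,\dots,s+\lceil\sqrt n\rceil$ and then over $s\in\cJ_k$. The second term becomes $O(n^{-1/2})$ because $H(Z)\le\log2$. After time $ni_k$ the martingale $\bm_t$ has orthogonal increments with total second moment at most $\sigma_k^2$. So the first term becomes at most $\sigma_k^2\lceil\sqrt n\rceil/|\cJ_k|=O(n^{-1/2})$.
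\end{proof}

\begin{lemma}\label{lem4}
Suppose that for every finitely supported prior on $\Theta$ there are $\cF_{s_l}$-measurable portfolios $\bW_l$, $l=0,\dots,L$, with $\bW_0=\bm_{s_0}$, $\|\bW_l-\bb\|_1\le(2L+1)D$, and
\begin{equation}\label{goal}
\|\bW_l-\bm_{s_l}\|\le\eta\sigma_l,\qquad \E\sum_{l=1}^L\|\bW_l-\bW_{l-1}\|_1\le(U+o(1))D,
\end{equation}
where $U$ does not depend on $p$, $\bb$, $D$ or the prior. Then a single strategy is $A$-accurate on $\cK$ with turnover ratio at most $U+C\log(1/\gamma)$, for each $F$ with fourth moment at most $\kappa$ and uniformly in $\bb$ and $D$.
\end{lemma}

\begin{proof}
We first build a strategy for a given prior. Before date $i_1$, move to $\tilde\bw_i$ at date $1$ and whenever $i\ge(1+\eta)i'$, where $i'$ is the date of the last move. If $i'<i<(1+\eta)i'$, then $i'>5$ and so $\rho_{i'}\le(1+\eta)^2\rho_i$. On $G$ the loss before date $i_1$ is therefore at most $(1+\eta)^3\rho_i$. These moves and the move to $\bW_0$ cost at most $2D$ each, and at most $CD\log(1/\gamma)$ in total.

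On the dates $i_{l+1}\le i<i_{l+2}$, hold $\bW_l$. This is allowed because $s_l<ni_{l+1}$. Outside the event of Lemma \ref{lem3},
\[
r(\bW_l)\le(1+\eta)(1+2\eta)^2\sigma_l^2\le(1+\eta)^{8-l}c/i_0\le(1+\eta)^{10}c/i\le(1+\eta)^{10}\rho_i .
\]
On that event, \eqref{ball} still gives $r(\bW_l)\le9(1+\eta)\sigma_l^2\le1$. For a strategy $\bw$ with horizon $T'$ define
\[
\Lambda(\theta,\bw)=\E_\theta\Big[1_G\Big(\frac{\TO}{D}+n^{1/4}\sum_{i\le T'}\big(r(\bw_i)-(1+\eta)^{10}\rho_i\big)_+\Big)\Big].
\]
For some fixed values of $s_0,\dots,s_L$, the prior mean of $\Lambda$ at our strategy is at most $U'=U+C\log(1/\gamma)+o(1)$.

Now consider all strategies with $\|\bw_i-\bb\|_1\le(2L+1)D$ for every $i$. They form a bounded, closed and convex subset of the $L^2$ space of the standard Gaussian measure on the data. This set is weakly compact. Each $\mathbb P_\theta$ is absolutely continuous with respect to that measure, so $\Lambda(\theta,\cdot)$ is norm continuous by dominated convergence. It is also convex, and hence weakly lower semicontinuous.

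The minimax theorem of \citet{fan53} states that $\min_x\sup_yf=\sup_y\min_xf$ if $f$ is convex and lower semicontinuous in $x$ on a compact convex set and affine in $y$ on a convex set. Taking $y$ to be the prior, we obtain one strategy with $\Lambda(\theta,\bw)\le U'$ for all $\theta\in\Theta$.

For fixed $F$, Lemma \ref{lem1} and $\sqrt{c/i_0}\le\gamma/5$ show that $\mathbb P_\theta(G)\to1$ uniformly over $\bw^*\in\cK$. All these markets therefore belong to $\Theta$ for large $p$. The probability in \eqref{accurate} is at most $\mathbb P_\theta(G^c)+U'/(n^{1/4}\eta\rho_{T'})$, which tends to zero. Also $\E_\theta(\TO)/D\le U'+2(2L+1)T'\,\mathbb P_\theta(G^c)$.
\end{proof}

The next lemma is a version of the entropy bound for the variation of a martingale; see \citet{neyman13}.

\begin{lemma}\label{lem5}
Let $\tau\ge1$ and let $\bX$ be a random vector in $[-\tau,\tau]^p$ with $\E\|\bX\|_1=\alpha p$, $\alpha\le1$. For any filtration $\mathcal G_0\subset\dots\subset\mathcal G_J$,
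\[
\sum_{k=1}^J\E\big\|\E(\bX\mid\mathcal G_k)-\E(\bX\mid\mathcal G_{k-1})\big\|_1\le p\sqrt{2J}\,\big(\alpha\sqrt{\log\tau}+2\big).
\]
\end{lemma}

\begin{proof}
First let $\bX\ge0$ and $\alpha>0$. Adjoin a uniformly chosen coordinate $\nu$ to the probability space. Then $f_k=\E(\bX\mid\mathcal G_k)_\nu/\alpha$ is a martingale of probability densities bounded by $\tau/\alpha$. Pinsker's inequality gives
\[
\sum_k\big(\E|f_k-f_{k-1}|\big)^2\le2\sum_k\E\big(f_k\log f_k-f_{k-1}\log f_{k-1}\big)\le2\log(\tau/\alpha).
\]
The sum in the lemma is thus at most $\alpha p\sqrt{2J\log(\tau/\alpha)}\le p\sqrt{2J}(\alpha\sqrt{\log\tau}+1)$. In general, apply this to the positive and negative parts of $\bX$.
\end{proof}

The last lemma supplies the markets for all lower bounds.

\begin{lemma}\label{lem6}
Let $\bOmega$ be positive definite and $\bOne^\top\bbeta=0$. There is a normal market with $\bw^*=\bb+\bbeta$, $V=1$ and $r(\bw^*+\bv)=\bv^\top\bOmega\bv$ whenever $\bOne^\top\bv=0$. For two such markets with the same $\bOmega$, the Kullback--Leibler divergence per observation is at most $(\bbeta-\bbeta')^\top\bOmega(\bbeta-\bbeta')/2$.
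\end{lemma}

\begin{proof}
Take independent $\bz\sim N_p(\mathbf 0,\bOmega)$ and $z_0\sim N(0,1)$, and put $\by=\bz+\bOne\big(z_0-(\bb+\bbeta)^\top\bz\big)$. The portfolio $\bb+\bbeta+\bv$ has return $z_0+\bv^\top\bz$, and the zero-sum position $\bv$ has return $\bv^\top\bz$. This proves the first claim and positive definiteness. The vector $\by$ is a fixed function of $(\bz,z_0-\bbeta^\top\bz)$, and for this pair the divergence equals the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By \citet{os06}, coordinate $\nu$ of $\hat\bw_{S;i}-\bw^*$ is $\sqrt{\Gamma_\nu/(n-p+1)}$ times a Student variable with $n-p+1$ degrees of freedom, where
\[
\Gamma_\nu=V(\bSigma^{-1})_{\nu\nu}-(w_\nu^*)^2=\max_{\bOne^\top\bv=0,\ \bv\ne\mathbf 0}\frac{Vv_\nu^2}{\bv^\top\bSigma\bv}.
\]
For $i\ge2$ this symmetric variable is independent of $\hat\psi_i$ and $\hat\bw_{BF;i-1}$. Hence
\[
\E\|\hat\bw_{BF;i}-\hat\bw_{BF;i-1}\|_1\ge\E|\hat\psi_i|\;\E\|\hat\bw_{S;i}-\bw^*\|_1 .
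\]
In Lemma \ref{lem6} take $\bOmega=(p/D^2)\mathbf I$. Let the first two or three entries of $\bbeta$ vanish, and let the others be $\pm D/p$ in equal numbers. Then $\bw^*\in\cK_2$, $r(\bb)\to1$ and $\Gamma_\nu=(1-1/p)D^2/p$. It follows that $\E\|\hat\bw_{S;i}-\bw^*\|_1/D\to\sqrt{2c/(\pi(1-c))}$. Fatou's lemma and \eqref{BFlimit} give the first claim.

For the second, replace $\Omega_{11}$ and $\Omega_{22}$ by $(pD)^{-2}$. This changes neither $\bw^*$ nor $r(\bb)$. The choice $\bv=\be_1-\be_2$ gives $\Gamma_1\ge p^2D^2/2$, so $\E\|\hat\bw_{S;2}-\bw^*\|_1/D\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We apply Lemma \ref{lem4} with $\gamma=\eta\,8^{-\sqrt L}/8$. Since $\log(1/\gamma)\le C\sqrt L$ and $L\le C\log T$, it is enough to prove \eqref{goal} with $U=C\sqrt L$.

\emph{Step 1: the large weights.} Put $\bxi=(p/D)(\bw^*-\bb)$, so that $\|\bxi\|_1\le p$. For $j\ge0$ let $\tau_j=2^{14\cdot2^j}$, and let $Z_j$ be $\bxi/\tau_j$ with every coordinate rounded towards zero. Then $\|Z_j\|_1\le p/\tau_j$. Summing $x^{\|\bz\|_1}$ over $\mathbb Z^p$ shows that
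\begin{equation}\label{count}
\#\{\bz\in\mathbb Z^p:\|\bz\|_1\le R\}\le x^{-R}\Big(\frac{1+x}{1-x}\Big)^p,\qquad 0<x<1 .
\end{equation}
With $x=1/\tau_j$ we get $H(Z_j)\le p(3+\log\tau_j)/\tau_j\le3p/\sqrt{\tau_j}$.

Define $\bX_0=\bxi-\tau_0Z_0$ and $\bX_j=\tau_{j-1}Z_{j-1}-\tau_jZ_j$ for $j\ge1$. Because $\tau_{j-1}$ divides $\tau_j$, each coordinate of $\bX_j$ has modulus at most $\tau_j$ and is zero or has the sign of the same coordinate of $\bxi$. Hence the numbers $\alpha_j=\E\|\bX_j\|_1/p$ satisfy $\sum_j\alpha_j\le1$. Moreover,
\begin{equation}\label{digits}
\bxi=\tau_jZ_j+\bX_0+\dots+\bX_j .
\end{equation}

\emph{Step 2: the portfolios.} We organize the trades by a binary counter, as in \citet{bs80}. A block of level $j$ is an interval $I=(k,k']\subset(0,L]$ with $k'=k+2^j$ and $k$ divisible by $2^j$. Call it short if $2^j\le\sqrt L$. Call it good if it is short and
\[
\|\bu^{Z_j}_{k,k'}\|\le\eta\,8^{-2^j}\sigma_k .
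\]
Define the $\cF_{s_{k'}}$-measurable trade
\[
\bg_I=\bm_{s_{k'}}-\bm_{s_k}-1_{\{I\text{ good}\}}\,\bu^{Z_j}_{k,k'} .
\]
For a good block, the tower property gives
\begin{equation}\label{genie}
\bg_I=\E\big(\bm^{Z_j}_{s_{k'}}-\bm^{Z_j}_{s_k}\mid\cF_{s_{k'}}\big).
\end{equation}
In all cases $\bg_I$ is a difference of two elements of $\cK_1$, so $\bOne^\top\bg_I=0$ and $\|\bg_I\|_1\le2D$.

Let $\mathcal P(l)$ be the partition of $(0,l]$ into blocks of strictly decreasing levels given by the binary expansion of $l$. Put
\[
\bW_l=\bm_{s_0}+\sum_{I\in\mathcal P(l)}\bg_I .
\]
This is an $\cF_{s_l}$-measurable portfolio with $\|\bW_l-\bb\|_1\le(2L+1)D$.

\emph{Step 3: accuracy.} The differences $\bm_{s_{k'}}-\bm_{s_k}$ telescope over $\mathcal P(l)$. A block of level $j$ in $\mathcal P(l)$ has $l-k<2^{j+1}$, and so $\sigma_k\le2^{2^j}\sigma_l$. Therefore
\[
\|\bW_l-\bm_{s_l}\|\le\eta\sigma_l\sum_{j\ge0}4^{-2^j}\le\eta\sigma_l .
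\]

\emph{Step 4: turnover.} As $l$ increases, each block enters $\mathcal P(l)$ at most once and leaves it at most once. Hence $\sum_l\|\bW_l-\bW_{l-1}\|_1\le2\sum_I\|\bg_I\|_1$.

At most $2\sqrt L$ blocks are not short. For a short level $j$, apply \eqref{rare} with $\delta=\eta\,8^{-2^j}\ge8\gamma$. The expected number of blocks of that level which are not good is at most
\[
C\,2^{6\cdot2^j}\big(\tau_j^{-1/2}+1/p\big)=C\,2^{-2^j}+o(1).
\]
All blocks that are not good thus contribute at most $(C\sqrt L+o(1))D$ in expectation.

For the good blocks of level $j$, use \eqref{genie} and Jensen's inequality. Their contribution is bounded by the variation of the martingale $\bm^{Z_j}$ over at most $L2^{-j}$ steps. This martingale is conditioned on $Z_j$, so the first term of \eqref{digits} does not move. Lemma \ref{lem5}, applied to the other terms, gives
\[
\E\sum_{I\text{ good, level }j}\|\bg_I\|_1\le CD\sqrt{L2^{-j}}\sum_{j'\le j}\big(2^{j'/2}\alpha_{j'}+1\big).
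\]
Sum over $j$ and exchange the order of summation. The result is at most
\[
CD\sqrt L\sum_{j'\ge0}\big(\alpha_{j'}+2^{-j'/2}\big)\le CD\sqrt L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Put $A'=Ac/(1-\sqrt c)^2$, so that $A\rho_i\le A'/i$. For integers $q,J\ge2$ and $\delta\in(0,1)$, let $M=\lceil4q^{J+3}A'/(c\delta^4)\rceil$. We show by an argument of Assouad's type that
\begin{equation}\label{lower}
\cT_1(T,A)\ge(J-1)(2-2/q-3\delta)\qquad\text{whenever }M^{J-1}\le T .
\end{equation}

\emph{The markets.} Form $B$ groups of $q^J$ assets, where $B$ is the largest even integer not exceeding $p/q^J$. Label the assets of each group by the words in $\{1,\dots,q\}^J$. For a word $\zeta$ of length $k$, the sector $(g,\zeta)$ of depth $k$ consists of the assets of group $g$ whose labels begin with $\zeta$. Let $\bv(g,\zeta)$ be the sum of the entries of $\bv$ over this sector. Define $\bOmega$ by
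\[
\bv^\top\bOmega\bv=\sum_{k=1}^J\lambda_k\sum_{g}\sum_{|\zeta|=k}\bv(g,\zeta)^2+\lambda_J\sum_{\nu\text{ in no group}}v_\nu^2,
\qquad\lambda_k=\frac{qBA'}{\delta^2D^2M^{k-1}} .
\]
Choose independent uniform labels $\omega_1,\dots,\omega_B$ and put $a=D/B$. Let $\bbeta$ have entry $(-1)^ga$ at asset $\omega_g$ of group $g$, and zeros elsewhere. The market of Lemma \ref{lem6} has $\bw^*\in\cK_1$ and $r(\bb)=Ba^2\sum_k\lambda_k\le2qA'/\delta^2$.

\emph{Accuracy forces trading.} Take an $A$-accurate strategy and write $\bv_k=\bw_{M^{k-1}}-\bb$. Let $\mathcal E$ be the event that all its loss bounds hold. On $\mathcal E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{sector}
\sum|(\bv_k-\bbeta)(g,\zeta)|\le\delta D
\end{equation}
for any sum over at most $qB$ sectors of depth $k$.

Fix $k<J$. Let $\zeta_g$ consist of the first $k$ letters of $\omega_g$, and let $j_g$ be the next letter. Define $\bx_g\in\mathbb R^q$ by $x_{g,j}=(-1)^g\bv_k(g,\zeta_gj)/a$, and put
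\[
f(\bx,j)=\min\big\{2q,\ \|\bx-\be_j\|_1+|1-\bOne^\top\bx|\big\}.
\]
Applying \eqref{sector} to $\bv_{k+1}$ on the sectors $(g,\zeta_gj)$ gives $\|\bv_{k+1}-\bv_k\|_1\ge a\sum_g\|\bx_g-\be_{j_g}\|_1-\delta D$. Applying it to $\bv_k$ on the sectors $(g,\zeta_g)$ gives $a\sum_g|1-\bOne^\top\bx_g|\le\delta D$. Thus
\begin{equation}\label{forced}
\|\bv_{k+1}-\bv_k\|_1\ge a\sum_gf(\bx_g,j_g)-2\delta D\qquad\text{on }\mathcal E .
\end{equation}
For every $\bx$ we have $q^{-1}\sum_jf(\bx,j)\ge2-2/q$. This is clear if one term equals $2q$. Otherwise it follows from $\|\bx-\be_j\|_1\ge1+\|\bx\|_1-2|x_j|$ and $\|\bx\|_1+|1-\bOne^\top\bx|\ge1$.

\emph{The next letter is still unknown.} Condition on all letters of all labels except $j_g$. Then $\bx_g$ is a fixed function of the first $nM^{k-1}$ observations. Changing $j_g$ alters two sector sums of $\bbeta$ at each depth greater than $k$, and no others. By Lemma \ref{lem6}, the divergence between any two of the $q$ laws of these observations is at most
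\[
nM^{k-1}a^2\sum_{l>k}\lambda_l\le\frac{2nqA'}{\delta^2BM}\longrightarrow\frac{2q^{J+1}A'}{c\delta^2M}\le\frac{\delta^2}{2q^2}.
\]
By Pinsker's inequality their total variation distances are at most $\delta/(2q)+o(1)$. Since $0\le f\le2q$, we get $\E f(\bx_g,j_g)\ge2-2/q-\delta-o(1)$. As $\mathbb P(\mathcal E)\to1$, \eqref{forced} yields $\E\|\bv_{k+1}-\bv_k\|_1\ge(2-2/q-3\delta-o(1))D$. Summing over $k$ proves \eqref{lower}.

\emph{The lower bounds.} We have $\log M=\log A+J\log q+O(1)$, where the last term depends only on $q$, $\delta$ and $c$.

For (a), let $x=\min\{\sqrt{\log T},\log T/\log A\}$, which is at least $2$ for large $T$. Take $q=4$, $\delta=1/6$ and $J-1=\lceil x/4\rceil\le3x/4$. Then $(J-1)\log M\le(3/4+(\log4)/16+o(1))\log T$, so \eqref{lower} applies for large $T$ and gives $\cT_1\ge x/4$.

For (b), take $q=4$. The largest admissible $J$ is asymptotic to $\sqrt{\log T/\log4}$. Then let $\delta\to0$.

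For (c), fix $q$ and $\delta$. Since $\log T/\log A=o(\log A)$, the largest admissible $J$ is asymptotic to $\log T/\log A$. Then let $q\to\infty$ and $\delta\to0$.

\emph{The upper bounds.} Theorem \ref{th2} with $A_0$ gives $\cT_1\le C\sqrt{\log T}$ for all $A\ge A_0$. If $\log A\ge\sqrt{\log T}$ and $T$ is large, put $M'=\lfloor A(1-\sqrt c)^2/2\rfloor$ and move to $\tilde\bw_i$ only when $i$ is a power of $M'$. By Lemma \ref{lem1}(c), with probability tending to one the loss at every date $i$ is at most $2cM'/(i(1-\sqrt c)^2)\le A\rho_i$. The turnover is at most $2D(1+\log T/\log M')$, and $\log M'\sim\log A$. This completes (a) and (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\hat r_i(\bw)=(\bw-\hat\bw_i)^\top\bS_i(\bw-\hat\bw_i)/\hat V_i$. By Lemma \ref{lem1}(a,b) there is a constant $K$, depending only on $c$, such that with probability tending to one
\[
\hat r_i(\bw)\le K\big(r(\bw)+1/i\big)\quad\text{and}\quad r(\bw)\le K\big(\hat r_i(\bw)+1/i\big)
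\]
for all portfolios $\bw$ and all $i\le T$. For each $l\in\mathbb Z$ run the strategy of Theorem \ref{th2} with $A=2$ and $D=2^l$. Discard it as soon as its turnover exceeds $U_l=C(2,\kappa)2^l\sqrt{\log T}/\delta$ or its portfolio fails the test $\hat r_i\le K(2\rho_i+1/i)$. Follow the smallest surviving index, and hold $\bb$ if there is no smallest one.

By Markov's inequality, the index $l^*=\lceil\log_2\|\bw^*-\bb\|_1\rceil$ survives to date $T$ with probability at least $1-\delta-o(1)$. In that case every portfolio we hold passes the test. Indeed, if the surviving indices are unbounded below, their portfolios converge to $\bb$, so $\bb$ passes as well. This gives the loss bound. The index that we follow never decreases. Routing each change of index through $\bb$ bounds the turnover by $2\sum_{l\le l^*}U_l=4U_{l^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\emph{Upper bound.} Fix $\vartheta\in(0,1)$ and let $T$ be large. We apply Lemma \ref{lem4} with $\cK=\cK_2$ and $\gamma=\eta/(8\sqrt L)$. Let $\ell$ be the largest integer with $(1+\eta)^\ell\le L^{1-\vartheta}$. Let $Z$ be $(Lp/D)(\bw^*-\bb)$ rounded towards zero. Inequality \eqref{count} with $R=Lp$ and $x=L/(L+1)$ gives $H(Z)\le p\log(e(2L+1))$. Also $\|\bw^*-\bm_t^Z\|_1\le2D/L$.

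For $l\le L$ let $k$ be the largest multiple of $\ell$ with $k\le l$. Call $l$ quiet if $k<l$ and $\|\bu^Z_{k,l'}\|\le\eta\sigma_{l'}$ for all $k<l'\le l$. Call it active otherwise. Put $\bW_l=\bm_{s_l}$ if $l$ is active. If $l$ is quiet, put
\[
\bW_l=\bm_{s_l}-\bu^Z_{k,l}=\bm_{s_k}+\E(\bw^*-\bm^Z_{s_k}\mid\cF_{s_l}).
\]
Then $\|\bW_l-\bb\|_1\le3D$, and the first condition in \eqref{goal} holds by construction.

We have $\sigma_l^2\ge L^{\vartheta-1}\sigma_k^2$. Apply \eqref{rare} with $\delta=\eta L^{(\vartheta-1)/2}\ge8\gamma$, once for each value of $l-k$. Each failure of the norm condition makes at most $\ell$ steps active. So the number $N$ of active steps $l\ge1$ satisfies
\[
\E N\le L/\ell+C\ell^2L^{1-\vartheta}\log L .
\]

Let $\bar\bW_l=\bm_{s_{l'}}$, where $l'\le l$ is the last active step. Then $\|\bW_l-\bar\bW_l\|_1\le2D/L$. The successive active steps are stopping times for the bounded martingale $(\bm_{s_l})_l$. Orthogonality of its increments between stopping times gives
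\[
\E\sum_l\|\bar\bW_l-\bar\bW_{l-1}\|_2^2\le\E\|\bw^*-\bb\|_2^2\le D^2/p .
\]
At most $N$ terms of this sum are nonzero. Using $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_2$ and the Cauchy--Schwarz inequality, we obtain \eqref{goal} with
\[
U=4+\big(L/\ell+C\ell^2L^{1-\vartheta}\log L\big)^{1/2}\sim\Big(\frac{\log T}{(1-\vartheta)\log\log T}\Big)^{1/2}\qquad(T\to\infty).
\]
The term $C\log(1/\gamma)$ is of order $\log\log T$. Letting $\vartheta\to0$ proves the upper bound.

\emph{Lower bound.} We use Hadamard directions, as \citet[Lemma 5.4]{bklls20} do for adversarial requests. Fix $J\ge2$ and $\delta\in(0,1/2)$. With $A'$ as in the proof of Theorem \ref{th3}, put $M=\lceil16JA'/(c\delta^4)\rceil$, and suppose that $M^{J-1}\le T$. Let $d$ be the power of two with $J<d\le2J$. Choose $\bchi_1,\dots,\bchi_J\in\{\pm1\}^d$ orthogonal to each other and to $\bOne$.

Form $B=\lfloor p/d\rfloor$ groups of $d$ assets. Let $\bv^{(g)}$ be the restriction of $\bv$ to group $g$, and put $\bv(g,k)=\bchi_k^\top\bv^{(g)}$. With independent uniform signs $\omega_{g,k}$ and $a=Dd/(p\sqrt J)$, define
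\[
\bbeta^{(g)}=\frac ad\sum_{k=1}^J\omega_{g,k}\bchi_k,\qquad
\bv^\top\bOmega\bv=\sum_{k=1}^J\lambda_k\sum_g\bv(g,k)^2+\lambda_J\|\bv\|_2^2,\qquad
\lambda_k=\frac{A'}{\delta^2a^2BM^{k-1}} .
\]
The remaining entries of $\bbeta$ are zero. Then $\bOne^\top\bbeta=0$, $\|\bbeta\|_2^2\le D^2/p$, $\bbeta(g,k)=a\omega_{g,k}$ and $r(\bb)\le3A'/\delta^2$.

Take an $A$-accurate strategy on $\cK_2$, and define $\bv_k$ and $\mathcal E$ as before. On $\mathcal E$ we have $\sum_g|(\bv_k-\bbeta)(g,k)|\le\delta aB$ for every $k$. Fix $k<J$ and put $x_g=\bv_k(g,k+1)/a$. Since $\|\bv^{(g)}\|_1\ge|\bv(g,k+1)|$ for any $\bv$,
\[
\|\bv_{k+1}-\bv_k\|_1\ge a\sum_g\min\{2,|x_g-\omega_{g,k+1}|\}-\delta aB\qquad\text{on }\mathcal E .
\]
For fixed $x_g$, the minimum averages to at least $1$ over the two signs. By Lemma \ref{lem6}, flipping $\omega_{g,k+1}$ changes the law of the first $nM^{k-1}$ observations by a divergence of at most
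\[
4nM^{k-1}a^2\lambda_{k+1}\longrightarrow\frac{4dA'}{c\delta^2M}\le\frac{\delta^2}{2}.
\]
The total variation distance is at most $\delta/2+o(1)$, so each minimum has mean at least $1-\delta-o(1)$. Since $aB/D\to1/\sqrt J$, summing over $k$ gives
\[
\cT_2(T,A)\ge(1-2\delta)\frac{J-1}{\sqrt J}.
\]
For fixed $A$, $c$ and $\delta$ we have $\log M=\log J+O(1)$, so the largest admissible $J$ is asymptotic to $\log T/\log\log T$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
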